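\documentclass[12pt]{article}
\usepackage{times}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\err}{\textnormal{err}}
\newcommand{\MAX}{\textnormal{\textsc{max}}}
\newcommand{\dif}{\,\textnormal{d}}

\title{A Short Proof of the Approximation Bounds for Max Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max pooling returns the largest of $d$ values, and it is natural to ask how well it can be imitated by combining maxima of fewer values. Matoba, Dimitriadis and Fleuret showed that the best uniform error on the unit cube is $1/(2d-1)$ using maxima of $d-1$ values, $1/(2d)$ if an intercept is added, and at most $1/2^d$ using all smaller maxima. We give a self-contained proof of this theorem in under a page, with equality in the third assertion. The exponential bound comes from multiplying out a product of $d$ factors, each equal to $\pm 1/2$.
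\end{abstract}

\section{Introduction}

Max pooling is a standard layer in convolutional image classifiers, and one way to measure what it contributes is to try to rebuild it from smaller pieces. \citet{Matoba2022} take as pieces the maxima over proper subsets of the pooling window. Their main theorem (Theorem 2 of that paper) gives the optimal error for three choices of subsets. Its proof first reduces to symmetric estimators, then writes these in terms of order statistics through a matrix of binomial coefficients, changes to coordinates on a simplex, and finally evaluates a proposed coefficient vector against the resulting matrices.

In this paper, we show that all four steps can be dropped. The first two upper bounds follow from the fact that deleting a coordinate other than the largest leaves the maximum unchanged. The third follows from expanding one product, which produces the optimal coefficients and bounds their error at the same time. Each lower bound is the triangle inequality applied to a signed sum over vertices of the cube. This includes a matching lower bound for the third assertion, which is stated only as an inequality in \citet{Matoba2022}. We compare throughout with that arXiv text. We have not checked the proofs in the later journal version (\citealp{Matoba2023}), and claim no priority for the equality.

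The tools are classical. Integrating over a threshold is the idea behind the Lov\'asz extension (\citealp{Lovasz1983}), whose least squares approximation was studied by \citet{Marichal2008}. On the vertices of the cube, the problem becomes that of approximating OR by polynomials of low degree, which underlies approximate inclusion-exclusion (\citealp{Linial1990}). There it is folklore that degree $d-1$ gives error $1/2^d$, attained by deleting the top Fourier coefficient and certified by the parity function. Our treatment of the third assertion is a continuous form of that argument. Alternating sums over vertices are also used by \citet{Grillo2025} to decide which functions are exactly combinations of small maxima. Our contribution is to see that these tools make the whole theorem elementary.

The lower bounds concern this particular family of approximations, and should not be read as depth bounds for general ReLU networks. With unrestricted weights and width, two hidden layers compute the maximum exactly (\citealp{Brunck2026}).

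\subsection{Notation}

Fix $d \ge 2$ and write $[d] = \{1, \dots, d\}$. The standard basis vectors are $e_1, \dots, e_d$, their sum is $1_d$, and $|v|$ counts the ones in a vertex $v \in \{0,1\}^d$. We set $\chi(P) = 1$ if the statement $P$ is true and $\chi(P) = 0$ if not. All functions of $x$ are continuous functions on $[0,1]^d$, and $\|f\|_\infty$ is the largest value of $|f|$ there. Finally, $\MAX(x) = \max_i x_i$.

\section{Approximating the max function by smaller maxes}
\label{sec:approximation}

\subsection{Subpool maxes}

For $A \subseteq [d]$, the \emph{subpool max} over $A$ is $s(x; A) = \max_{i \in A} x_i$, with $s(x; \emptyset) = 0$. Its \emph{order} is $|A|$, so that $\MAX$ is the only subpool max of order $d$. For $R \subseteq \{0, 1, \dots, d-1\}$, let $\calM_d(R)$ be the linear span of the subpool maxes with order in $R$, together with the constant functions (an \emph{intercept}) if $0 \in R$. The quantity of interest is
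\[
\err(R) = \min_{m \in \calM_d(R)} \|m - \MAX\|_\infty .
\]
One observation lets us treat subpool maxes as monomials.

\begin{lemma}
\label{lem:threshold}
For $x \in [0,1]^d$ and $A \subseteq [d]$, $\displaystyle \int_0^1 \prod_{i \in A} \chi(x_i \le t) \dif t = 1 - s(x; A)$.
\end{lemma}

\begin{proof}
The integrand is one for $t \ge s(x; A)$ and zero otherwise.
\end{proof}

\subsection{The three approximation errors}

\begin{theorem}[\citealp{Matoba2022}, with equality in \eqref{eqn:all}]
\label{thm:main}
\begin{align}
\err(\{d-1\}) &= 1/(2d-1), \label{eqn:d1} \\
\err(\{0, d-1\}) &= 1/(2d), \label{eqn:0d1} \\
\err(\{0, 1, \dots, d-1\}) &= 1/2^d. \label{eqn:all}
\end{align}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $S$ be the average of the $d$ subpool maxes of order $d-1$. At any $x$, all of them lie in $[0, \MAX(x)]$, and at least $d-1$ of them equal $\MAX(x)$. So $(1 - 1/d)\,\MAX \le S \le \MAX$. Since $0 \le \MAX \le 1$, rescaling or shifting $S$ gives
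\[
\Big\| \frac{2d}{2d-1}\, S - \MAX \Big\|_\infty \le \frac{1}{2d-1}
\qquad \text{and} \qquad
\Big\| S + \frac{1}{2d} - \MAX \Big\|_\infty \le \frac{1}{2d}.
\]
For \eqref{eqn:all}, multiply out the product below and apply Lemma~\ref{lem:threshold} to each term:
\begin{equation}
\label{eqn:product}
\int_0^1 \prod_{i=1}^d \Big( \chi(x_i \le t) - \frac12 \Big) \dif t
= \sum_{A \subseteq [d]} \Big( -\frac12 \Big)^{d - |A|} \big( 1 - s(x; A) \big).
\end{equation}
The right side is $m(x) - \MAX(x)$ for an $m \in \calM_d(\{0, 1, \dots, d-1\})$, because $\MAX$ occurs only for $A = [d]$, with coefficient $-1$. The left side is at most $1/2^d$ in absolute value, because each factor is $\pm 1/2$.

\emph{Lower bounds.} Write $E = m - \MAX$. For every $m \in \calM_d(\{0, d-1\})$,
\[
E(0) + (d-1)\, E(1_d) - \sum_{i=1}^d E(e_i) = 1 .
\]
Indeed, this linear expression takes constants to $0$ and a subpool max of order $r \ge 1$ to $d - 1 - r$, so it takes $m$ to $0$ and $\MAX$ to $-1$. Hence $1 \le 2d\, \|E\|_\infty$. If $m$ has no intercept then $E(0) = 0$, and $1 \le (2d-1) \|E\|_\infty$.

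For every $m \in \calM_d(\{0, 1, \dots, d-1\})$,
\[
\sum_{v \in \{0,1\}^d} (-1)^{|v|} E(v) = 1 .
\]
Indeed, $E = (m - 1) + (1 - \MAX)$. Each term of $m - 1$ ignores some coordinate, so its contributions cancel in pairs on flipping that coordinate, while $1 - \MAX$ is one at the origin and zero at the other vertices. Hence $1 \le 2^d \|E\|_\infty$.
\end{proof}

The three optimal estimators are those found by \citet{Matoba2022}. The last can be read off from \eqref{eqn:product}:
\[
m(x) = \frac{1}{2^d} - \sum_{\emptyset \ne A \subsetneq [d]} \Big( -\frac12 \Big)^{d - |A|} s(x; A).
\]
This explains the alternating signs that they observe in its coefficients.

\section{The cost of accuracy}
\label{sec:cost}

The proof of Theorem~\ref{thm:main} is complete and uses nothing from this section. Here we record that the same method gives exact errors between the extremes \eqref{eqn:0d1} and \eqref{eqn:all}, even when the available subpools are not symmetric.

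\begin{definition}
A family $\calD$ of proper subsets of $[d]$ is \emph{closed} if it contains $\emptyset$ and all subsets of its members. A \emph{$\calD$-estimator} is an affine combination of the subpool maxes $s(x; [d] \setminus B)$ with $\emptyset \ne B \in \calD$.
\end{definition}

Thus $\calD$ lists the sets of coordinates that a subpool may leave out.

\begin{theorem}
\label{thm:closed}
Let $\calD$ be closed. Count its members of even size and of odd size, and let $N$ be the larger count. The least value of $\|m - \MAX\|_\infty$ over $\calD$-estimators $m$ is $1/(2N)$. Over those with no intercept it is $1/(2N-1)$.
\end{theorem}

The idea is to expand the probability that $\{i : x_i > t\}$ is one of these $N$ sets, for $t$ uniform on $[0,1]$. Appendix~\ref{sec:proofs} gives the proof.

For example, let $\calD$ consist of all sets of size at most $k$, where $1 \le k \le d-1$. By Pascal's rule, the members with the same parity as $k$ number $\sum_{j=0}^{k} \binom{d-1}{j}$, and the others number $\sum_{j=0}^{k-1} \binom{d-1}{j}$. So
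\[
\err(\{0, d-k, \dots, d-1\}) = \Big( 2 \sum_{j=0}^{k} \binom{d-1}{j} \Big)^{-1}.
\]
For $d = 4$ and $k = 1, 2, 3$ this gives $1/8$, $1/14$, $1/16$, in agreement with the values that \citet{Matoba2022} compute numerically. In general, a $\calD$-estimator has $|\calD|$ coefficients, and $N \le |\calD| \le 2N$. Within closed families, the optimal error is therefore the reciprocal of the number of coefficients, up to a factor of two.

\section{Conclusion}

We have reproved the approximation bounds for max pooling from one inequality for an average, one product expansion, and two signed sums over vertices. The proof needs no symmetrization, order statistics or matrix computation. It shows that $1/2^d$ is the exact error when all smaller maxima are used, and it extends to every closed family of subpools.

\appendix

\section{Proof of Theorem~\ref{thm:closed}}
\label{sec:proofs}

\begin{proof}
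\emph{Upper bounds.} Let $\calP$ be a parity class of $\calD$ with $N$ members. Put $Y_t = \{i : x_i > t\}$, and let $p(x)$ be the measure of $\{t \in [0,1] : Y_t \in \calP\}$. Multiplying out
\[
\chi(Y_t = Y) = \prod_{i \in Y} \big( 1 - \chi(x_i \le t) \big) \prod_{i \notin Y} \chi(x_i \le t)
\]
and applying Lemma~\ref{lem:threshold} gives
\[
p(x) = \sum_{Y \in \calP} \sum_{B \subseteq Y} (-1)^{|Y| - |B|} \big( 1 - s(x; [d] \setminus B) \big).
\]
Every $B$ here lies in $\calD$. The function $\MAX$ occurs only for $B = \emptyset$, with total coefficient $N$ if $\calP$ is the odd class and $-N$ if it is the even class. Set $q = p$ in the first case and $q = 1 - p$ in the second. Then $q = N(\MAX - m)$ for a $\calD$-estimator $m$.

Since $\emptyset \in \calP$ exactly in the even case, $q(x)$ is always the measure of a set of thresholds with $Y_t \ne \emptyset$, that is, with $t < \MAX(x)$. Thus $0 \le q \le \MAX$, or
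\[
(1 - 1/N)\, \MAX \le m \le \MAX .
\]
Taking $x = 0$ shows that $m$ has no intercept. The estimators $m + \frac{1}{2N}$ and $\frac{2N}{2N-1}\, m$ have errors at most $\frac{1}{2N}$ and $\frac{1}{2N-1}$ respectively.

\emph{Lower bounds.} Let $v_Y = \sum_{i \in Y} e_i$ and
\[
L(f) = \sum_{Y \in \calD} (-1)^{|Y|} \big( f(v_Y) - f(1_d) \big).
\]
Then $L$ vanishes on constants. For $f = s(\,\cdot\,; [d] \setminus B)$ with $B \in \calD$, we have $f(v_Y) - f(1_d) = -\chi(Y \subseteq B)$. As $\calD$ is closed, $L(f) = -\sum_{Y \subseteq B} (-1)^{|Y|}$, which is $-1$ for $B = \emptyset$ and $0$ otherwise. So $L(E) = 1$ whenever $E = m - \MAX$ for a $\calD$-estimator $m$.

After collecting the terms in $f(1_d)$, the absolute values of the weights in $L$ add up to $|\calD| + \big| \sum_{Y \in \calD} (-1)^{|Y|} \big| = 2N$. Hence $1 \le 2N \|E\|_\infty$. If $m$ has no intercept then $E(v_\emptyset) = E(0) = 0$, and $1 \le (2N-1) \|E\|_\infty$.
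\end{proof}

\end{document}
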